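# The Minimax Rate of Gradient Perturbation for Differentially Private Instrumental Variable Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient perturbation reaches the data only through noisy sums of clipped per-record vectors. We determine, up to logarithmic factors, the minimax error of this entire class of algorithms for linear *instrumental variable regression* (IVaR). The rate is explicit in the sample size $n$, the numbers $p$ and $q$ of regressors and instruments, the instrument strength $s$, and the privacy budget $\rho$. The lower bound allows arbitrary functions of whole records, any number of adaptive passes, and Poisson subsampling. The resulting sample complexity is
$$\frac{\sqrt{pq}}{s^2}+\frac{(pq^2)^{1/3}}{s^{4/3}\rho^{1/3}}+\frac{\sqrt{pq}}{s\sqrt\rho},$$
even in the homoskedastic Gaussian model. With one regressor and constant $s$ and $\rho$, this is of order $q^{2/3}$. A polynomial-time private estimator outside the class needs only about $q^{1/2}$ records. Gradient perturbation is therefore polynomially suboptimal for IVaR, whatever loss, optimizer or clipping rule it uses.

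## 1 Introduction

IVaR estimates a causal effect under unobserved confounding by using instruments, which move the regressors but are unrelated to the confounders. The instruments are often numerous and individually weak, as when they are genetic variants. Such data are also sensitive, so one would like to analyze them under differential privacy.

Liang, Jin, Balasubramanian and Lai (2025) began the study of this problem. They chose gradient perturbation, which is nearly optimal for well-conditioned least squares (Cai et al., 2021; Brown et al., 2024). For instruments of constant strength, their noisy two-stage gradient descent has error at most about
$$\sqrt{pq/n}+\sqrt p\,q^{3/2}/(n\sqrt\rho).$$
They attributed part of this error to an inherent limitation of gradient methods, and left better algorithms and lower bounds open. This leads to our question:

> *What is the smallest error that any gradient perturbation method can attain in IVaR, and is it the smallest that privacy permits?*

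Three features make a lower bound difficult. An algorithm may revisit each record arbitrarily often. Its queries may mix instruments, regressors and outcomes, so it need not have two stages. Finally, an argument valid for all private algorithms cannot expose a weakness of this particular class.

Our **contributions** are as follows.

- We determine the minimax error of gradient perturbation up to logarithmic factors, in every regime of $(n,p,q,s,\rho)$ (Theorem 3.1). The lower bound, which is the main part, loses only a universal constant.
- We attain this rate with a one-pass method (Algorithm 1). We deduce the sample complexity (Corollary 3.1) and the budget at which the non-private rate is recovered (Remark 3.2).
- We show that other private estimators are polynomially better, already at $\rho=1$ (Proposition 3.2).

### 1.1 Related work

**Restricted Models of Privacy.** Asi et al. (2026) prove a lower bound for private selection from Gaussian noisy sums, which is essentially our access model. They note that dividing the noise among all records gives a local protocol with budget $n\rho$. We divide it between two groups, which keeps the *total* information at $O(n\rho)$. Information bounds for private two-party protocols go back to McGregor et al. (2010).

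Cheu and Ullman (2021) separate pan-private and shuffle protocols from central privacy. Amin et al. (2020) find an exponent $2/3$ for pan-private uniformity testing. These two works concern a single pass over the data.

Our Lemma D.2 is a second-moment analogue of an inequality of Hadar et al. (2019) for estimating correlations. Inequality (12) is related to their comparison of correlated and independent inputs. Differentiating the mean of an estimator follows the score attack of Cai et al. (2023). The Lipschitz extension in Proposition 3.2 follows work on private mean testing (Canonne et al., 2020; Narayanan, 2022).

**Instrumental Variable Regression.** Without privacy and with one regressor, the threshold for consistency is $ns^2\gg\sqrt q$ (Chao and Swanson, 2005; Mikusheva and Sun, 2022). Our random first stage is in the spirit of the latter paper. Split-sample IV is due to Angrist and Krueger (1995), and Chen et al. (2024) study stochastic gradient methods for IVaR. Estimating an inner product by querying along an earlier noisy answer appears in local privacy (Butucea et al., 2023).

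*Notations:* $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\mathsf I$ is mutual information in nats. The symbols $c,C,\lesssim,\asymp$ involve universal constants only. We write
$$N=n^2\rho,\qquad \nu_k=\frac1n+\frac kN,\qquad L=\log(en).$$
Thus $\nu_k$ is the order of the per-coordinate variance of a privatized $k$-dimensional mean.

## 2 Preliminaries

### 2.1 Privacy notions

**Definition 2.1** (zCDP; Bun and Steinke, 2016). An algorithm is $\rho$-zCDP if replacing one record changes its output law by at most $a\rho$ in Rényi divergence of every order $a>1$.

Adding $\mathcal N(0,\sigma^2I)$ to a statistic of sensitivity $\Delta$ is $\Delta^2/(2\sigma^2)$-zCDP. Budgets add under adaptive composition.

**Definition 2.2** (Gradient perturbation). An algorithm in $\mathrm{GP}(\rho)$ draws a seed independent of the records $w_1,\dots,w_n$ and runs for an arbitrary fixed number of rounds. In round $t$ it uses the seed and all earlier answers to choose vector-valued maps $f_{ti}$ and probabilities $r_{ti}$. It receives
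$$R_t=\sum_{i=1}^n\chi_{ti}f_{ti}(w_i)+\xi_t,$$
where $\chi_{ti}\sim\mathrm{Bernoulli}(r_{ti})$ and $\xi_t\sim\mathcal N(0,I)$ are drawn independently. For every history, index $i$ and record value $w$, we require
$$\sum_t r_{ti}^2\|f_{ti}(w)\|^2\le\rho/2,\qquad \|f_{ti}(w)\|\le1\ \text{ whenever } r_{ti}<1. \tag{1}$$
The output is any function of the seed and the answers. All choices are measurable, and computation is unrestricted.

Without subsampling, (1) is the usual zCDP accounting. The class contains DP-2S-GD of Liang et al. with $\rho=\rho_1+\rho_2$. It also contains noisy clipped gradient and Newton methods for any loss, and Gaussian perturbation of sufficient statistics. DP-SGD (Abadi et al., 2016) with $T$ steps, sampling rate $r$ and noise multiplier $\sigma\ge1$ belongs to $\mathrm{GP}(2Tr^2/\sigma^2)$.

### 2.2 IVaR Model and Assumptions

The records $w_i=(z_i,x_i,y_i)\in\mathbb R^q\times\mathbb R^p\times\mathbb R$ are i.i.d. and satisfy
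$$y=\beta^\top x+\epsilon_1,\qquad x=\Theta^\top z+\epsilon_2.$$

**Assumption 1.** Let $1\le p\le q$ and $0<s\le1/2$.

1. $\mathbb E zz^\top=I$, $\mathbb E z\epsilon_1=0$ and $\mathbb Ez\epsilon_2^\top=0$.
2. $z$, $\epsilon_1$ and $\epsilon_2$ are centered and sub-Gaussian with parameter at most $3$.
3. $\|\beta\|\le1$, and all singular values of $\Theta$ lie in $[s/2,2s]$.

This is the model of Liang et al., with scales normalized and the instrument strength made explicit. Let $\mathcal P$ be the set of these laws. Let $\mathcal P_G\subset\mathcal P$ consist of the jointly Gaussian ones, which form the classical homoskedastic model. For $\mathcal Q\in\{\mathcal P,\mathcal P_G\}$ define
$$\mathcal R(\mathcal Q)=\inf_{\hat\beta\in\mathrm{GP}(\rho)}\ \sup_{P\in\mathcal Q}\mathbb E\|\hat\beta-\beta\|.$$
We also write $F=ns^2/q$ for the signal-to-noise ratio per instrument.

## 3 Algorithm and Theoretical Guarantees

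The rate is $\psi=\psi_1+\psi_2+\psi_3$, where
$$\psi_1^2=\frac{p\nu_p}{s^2},\qquad \psi_2^2=\frac{pq\,\nu_p\nu_q}{s^4},\qquad \psi_3^2=\frac{pq}{Ns^2}\min\Big\{1,\frac{pq\,\nu_p}{s^2}\Big\}.$$

Our algorithm estimates the gradient $\Theta^\top\cdot\Theta(\beta^{(t)}-\beta)$ one factor at a time. It chooses which factor to release first according to the instrument strength.

Put $T=\lceil32L\rceil$ and form $2T$ disjoint batches of size $m=\lfloor n/(2T)\rfloor$. The call $\mathrm{MEAN}(\phi,\lambda)$ takes the next unused batch $\mathcal B$, sets $\gamma=c_1L\lambda$, and returns
$$\frac1m\sum_{i\in\mathcal B}\mathrm{CLIP}_\gamma(\phi(w_i))+\mathcal N\Big(0,\frac{2\gamma^2}{\rho m^2}I\Big).$$
Here $\mathrm{CLIP}_\gamma$ projects onto the ball of radius $\gamma$, and matrices are treated as vectors. The universal constant $c_1$ is large, and $c_0$ below is small.

**Algorithm 1**

1. If $\psi\ge1$ or $n<2T$, return $0$. Otherwise set $\beta^{(0)}=0$.
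2. For $t=0,\dots,T-1$:
   - If $pq\nu_p>c_0s^2/L^4$, release the residual moment first:
   $$\hat r=\mathrm{MEAN}\big(z(x^\top\beta^{(t)}-y),\sqrt q\big),\qquad \hat g=\mathrm{MEAN}\big(xz^\top\hat r,\sqrt p\,\|\hat r\|\big).$$
   - Otherwise, release the first stage first:
   $$\hat\Theta=\mathrm{MEAN}\big(zx^\top,\sqrt{pq}\big),\qquad \hat g=\mathrm{MEAN}\big(\hat\Theta^\top z(x^\top\beta^{(t)}-y),\|\hat\Theta\|_F\big).$$
   - Set $\beta^{(t+1)}=\mathrm{CLIP}_1\big(\beta^{(t)}-\hat g/(4s^2)\big)$.
3. Return $\beta^{(T)}$.

**Proposition 3.1.** *Algorithm 1 belongs to $\mathrm{GP}(\rho)$ and is $\rho$-zCDP.*

The proof is in Appendix A.

**Theorem 3.1.** *For all $n\ge1$, $1\le p\le q$, $0<s\le1/2$ and $\rho>0$,*
$$c\min\{1,\psi\}\ \le\ \mathcal R(\mathcal P)\ \le\ CL^6\min\{1,\psi\}.$$
*Algorithm 1 attains the upper bound. Moreover,*
$$\mathcal R(\mathcal P_G)\ge c\min\{1,\psi_1+\psi_2\}.$$

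The proof is in Appendix B.

**Remark 3.1.** The definitions give $\psi_3^2\le\min\{p\psi_2^2,\ F\psi_2^2,\ (q/p)\psi_1^2\}$. The theorem therefore also determines the rate over $\mathcal P_G$ whenever one of $p$, $F$ and $q/p$ is bounded.

**Remark 3.2.** As $\rho\to\infty$, $\psi^2$ reduces to the non-private order $\frac p{ns^2}(1+1/F)$. In particular, gradient methods suffer no inherent $\sqrt p$ loss without privacy. For finite $\rho$,
$$\psi^2\asymp\frac p{ns^2}\Big[\Big(1+\frac p{n\rho}\Big)\Big(1+\frac1F+\frac q{Fn\rho}\Big)+\frac q{n\rho}\min\Big\{1,\frac pF\Big(1+\frac p{n\rho}\Big)\Big\}\Big].$$
This has the non-private order exactly when
$$n\rho\gtrsim p+q\min\{1,p/F\}.$$
When $F\ge q$, the budget only has to cover the $p$ regressors. When $F\le p$, it has to cover all $q$ instruments.

**Corollary 3.1.** *Let*
$$n^\star=\frac{\sqrt{pq}}{s^2}+\frac{(pq^2)^{1/3}}{s^{4/3}\rho^{1/3}}+\frac{\sqrt{pq}}{s\sqrt\rho}.$$
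*If $n\le n^\star$, then $\mathcal R(\mathcal P_G)\ge c$. If $n\ge n^\star$, then $\mathcal R(\mathcal P)\le CL^6\sqrt{n^\star/n}$.*

*Proof.* We have $\psi_1^2\le\psi_2$, $\psi_3^2\le\psi_2$ and
$$\psi_2^2\asymp\frac{pq}{n^2s^4}+\frac{pq^2}{n^3\rho s^4}+\frac{p^2q^2}{n^4\rho^2s^4}.$$
So $\psi_2\gtrsim1$ in the first case and $\psi_2\lesssim n^\star/n$ in the second. ∎

Privacy itself does not require this many records.

**Proposition 3.2.** *For $p=1$ there is a $\rho$-zCDP estimator with*
$$\sup_{\mathcal P}\mathbb E|\hat\beta-\beta|\lesssim\frac1{s\sqrt n}+\frac{\sqrt q}{ns^2}\Big(1+\frac{L^2}{\sqrt{\rho\min\{n,q\}}}\Big).$$
*A polynomial-time $\rho$-zCDP estimator satisfies the same bound with $\min\{n,q\}$ replaced by $1$.*

The proof is in Appendix C.

**Remark 3.3.** Take $p=1$, $\rho=1$, $s=1/2$ and $q\asymp n^{7/4}$. The polynomial-time estimator has error $O(L^2n^{-1/8})$. Every gradient perturbation algorithm has worst-case error bounded away from zero, even on Gaussian data.

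**Remark 3.4.** Appendix F.1 of Liang et al. considers a variant with a noiseless first stage, which lies outside Definition 2.2. Its stated privacy accounting does not apply, because one record can move $\Theta^{(t)}$ and thereby change all $n$ clipped second-stage gradients. Proposition 3.2 also keeps the first stage hidden, but accounts for this dependence.

## 4 Conclusion

We have found the minimax error of gradient perturbation for linear IVaR and shown that it can be polynomially larger than privacy requires. The loss comes from treating every intermediate sum as public, and further passes cannot remove it.

Our bounds differ by a factor $L^6$. We have not shown that $\psi_3$ is necessary for jointly Gaussian data when $p$, $F$ and $q/p$ all diverge. Unknown instrument covariance and ill-conditioned first stages are outside our results, as are privacy analyses that hide intermediate iterates.

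## A Proof of Proposition 3.1

A call to MEAN rescales the answer to the query $f_{ti}=\sqrt{\rho/2}\,\mathrm{CLIP}_\gamma(\phi)/\gamma$ for $i\in\mathcal B$, with $f_{ti}=0$ otherwise and $r_{ti}=1$. Each record is used at most once, so (1) holds.

Given the earlier answers, replacing a record affects only the call that uses it. That call has sensitivity at most $\sqrt{2\rho}$ and unit noise, so it is $\rho$-zCDP. ∎

## B Proof of Theorem 3.1

The upper bound is a contraction argument. The lower bound has three ingredients.

1. *Splitting.* For any division of the records into two groups, the algorithm can be run as a two-party protocol that reveals $O(n\rho)$ nats.
2. *Decoupling.* With suitable confounding, the main information about $\beta$ lies in pairs of distinct records. Averaging over divisions turns it into a correlation between the two parties, which such a protocol estimates poorly.
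3. *A hidden center.* For $\psi_3$, we put $\beta$ on a small sphere whose center the algorithm does not know. It then cannot concentrate its first-stage budget on the direction that matters.

### B.1 Upper bound

If the algorithm stops in line 1, then $\psi\gtrsim1$ and there is nothing to prove. Otherwise $\psi_2<1$, so $pq\le n^2$.

By Assumption 1, $x$ and $x^\top\beta^{(t)}-y$ are sub-Gaussian with universal parameters. For a fixed matrix $M$, the variable $\|Mz\|$ has sub-Gaussian norm $O(\|M\|_F)$, and the same holds for $\|Mx\|$. Products of sub-Gaussian variables are sub-exponential. Hence Lemma D.5 applies to all four calls.

Write $e_t=\beta^{(t)}-\beta$ and condition on the earlier iterations. Note that $\mathbb Ezx^\top=\Theta$ and $\mathbb Ez(x^\top\beta^{(t)}-y)=\Theta e_t$.

**Residual moment first.** In each unit direction, $\hat r-\Theta e_t$ has mean square $O(L^4\nu_q)$. Given $\hat r$, each coordinate of $\hat g-\Theta^\top\hat r$ has mean square $O(L^4\nu_p\|\hat r\|^2)$. Since $\|e_t\|\le2$,
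$$\mathbb E\|\hat g-\Theta^\top\Theta e_t\|^2\lesssim L^4ps^2\nu_q+L^4p\nu_p(s^2+L^4q\nu_q)\lesssim L^8s^4\Big(\psi_1^2+\psi_2^2+\frac{pq}{Ns^2}\Big).$$
In this branch $pq/(Ns^2)\lesssim L^4\psi_3^2$, so the right side is $O(L^{12}s^4\psi^2)$.

**First stage first.** In each rank-one unit direction, $\hat\Theta-\Theta$ has mean square $O(L^4\nu_{pq})$. Given $\hat\Theta$, we have $\mathbb E\|\hat g-\hat\Theta^\top\Theta e_t\|^2\lesssim L^4\nu_p\|\hat\Theta\|_F^2$. Therefore
$$\mathbb E\|\hat g-\Theta^\top\Theta e_t\|^2\lesssim L^4p\nu_{pq}s^2\|e_t\|^2+L^8\nu_p(ps^2+pq\nu_{pq})\lesssim c_0s^4\|e_t\|^2+L^8s^4\psi^2.$$
The last step uses $p\nu_{pq}\le pq\nu_p\le c_0s^2/L^4$.

The matrix $I-\Theta^\top\Theta/(4s^2)$ has norm at most $15/16$, and projection onto the unit ball does not increase the error. Put $a_t=(\mathbb E\|e_t\|^2)^{1/2}$. For small $c_0$, Minkowski's inequality gives in both branches
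$$a_{t+1}\le\tfrac{31}{32}a_t+CL^6\psi.$$
Since $(31/32)^T\le1/n\le\psi$, we obtain $a_T\lesssim L^6\psi$. ∎

### B.2 Lower bound

Fix an algorithm in $\mathrm{GP}(\rho)$. In every construction below, $z_i\sim\mathcal N(0,I_q)$. We write $Z_S$ for the matrix with rows $z_i^\top$, $i\in S$, and use the same convention for other variables.

#### Step 1: the term $\psi_1$

Fix $\Theta$ with $\Theta^\top\Theta=s^2I$. Let $x=\Theta^\top z+v$ and $y=\beta^\top\Theta^\top z+u$, where $(v,u)$ is standard Gaussian and independent of $z$. These laws belong to $\mathcal P_G$. For a function $h$ of the output with $\|h\|\le1$,
$$\operatorname{div}_\beta\mathbb E_\beta h=\mathbb E\Big\langle h,\Theta^\top\sum_iz_iu_i\Big\rangle.$$

Condition on $u=(u_i)_{i\le n}$. The records remain independent, and the second vector is $s\|u\|$ times a standard Gaussian vector in $\mathbb R^p$. Lemmas D.1(b) and D.2(a) give
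$$\operatorname{div}_\beta\mathbb E_\beta h\le s\sqrt n\,\sqrt{\min\{p,8n\rho\}}\lesssim s\sqrt{p/\nu_p}.$$
Lemma D.4(a) now yields $\mathcal R(\mathcal P_G)\gtrsim\min\{1,\psi_1\}$.

This finishes the proof if $\psi_1\ge1$. It also does so if $q<256p$, because then $\psi_2\lesssim\psi_1^2$ and $\psi_3\lesssim\psi_1$. From now on assume $\psi_1<1$, so that $p\le n$, and assume $q\ge256p$.

In Steps 2 and 3, $\Theta$ has independent $\mathcal N(0,\tau^2)$ entries, where $\tau^2=s^2/q$. With probability at least $1-2e^{-t^2/2}$, its singular values lie within $\tau(\sqrt p+t)$ of $s$ (Davidson and Szarek, 2001). Taking $t=\sqrt q/4$ shows that they lie in $[s/2,2s]$ except with probability $2e^{-8}$. Consequently,
$$\mathbb E\min\{\|\hat\beta-\beta\|,2\alpha\}\ge\alpha/2\quad\Longrightarrow\quad\text{worst-case risk}\ge\alpha/4. \tag{2}$$

We also use the following representation. Fix a partition $S_1,S_2$ of the indices, a matrix $V\in\mathbb R^{n\times p}$ and a vector $u\in\mathbb R^n$. The singular value decomposition of $V_{S_1}$ gives
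$$Z_{S_1}^\top V_{S_1}=A\Gamma,\qquad Z_{S_2}^\top u_{S_2}=\|u_{S_2}\|\,G. \tag{3}$$
Here $\Gamma$ is fixed with $\|\Gamma\|\le\|V\|$. The matrix $A$ has $q$ rows and at most $p$ columns. Both $A$ and $G$ are standard Gaussian, and they are functions of $Z_{S_1}$ and $Z_{S_2}$ respectively. An empty group contributes zero throughout.

#### Step 2: the term $\psi_2$

For $\|\beta\|\le1$ put $B=[I_p,\ \beta]$ and $\Omega=I_{p+1}-s^2B^\top B$, so that $I/2\preceq\Omega\preceq I$. Let
$$\begin{pmatrix}x_i\\y_i\end{pmatrix}=B^\top\Theta^\top z_i+\varepsilon_i,\qquad\varepsilon_i\sim\mathcal N(0,\Omega)\ \text{ independent of }z_i.$$
When the singular values of $\Theta$ lie in $[s/2,2s]$, this law belongs to $\mathcal P_G$. Let $u_i$ be the last coordinate of $\Omega^{-1}\varepsilon_i$, and let $v_i=B\Omega^{-1}\varepsilon_i$. Both are Gaussian with covariance at most $4I$.

With $\Theta$ integrated out, we claim that for $\|h\|\le1$,
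$$\operatorname{div}_\beta\mathbb E_\beta h=\tau^2\,\mathbb E\Big\langle h,\ \sum_{i\ne j}v_i\,z_i^\top z_j\,u_j+\sum_i(\|z_i\|^2-q)(v_iu_i-\mathbb Ev_iu_i)\Big\rangle. \tag{4}$$

To prove this, condition on $Z$. The stacked responses are centered Gaussian with covariance
$$\Sigma=I+\tau^2(ZZ^\top-qI_n)\otimes B^\top B.$$
Their density $\varphi$ satisfies the heat equation
$$\partial_{\beta_l}\varphi=\tfrac12\operatorname{tr}\big[(\partial_{\beta_l}\Sigma)\nabla^2\varphi\big].$$
Also $\varphi=\mathbb E_\Theta\varphi_\Theta$, where $\varphi_\Theta$ is the density given $\Theta$. If $\tilde\varepsilon$ stacks the vectors $\Omega^{-1}\varepsilon_i$, then
$$\nabla^2\varphi_\Theta=(\tilde\varepsilon\tilde\varepsilon^\top-I_n\otimes\Omega^{-1})\varphi_\Theta,\qquad \tilde\varepsilon_i^\top\,\partial_{\beta_l}(B^\top B)\,\tilde\varepsilon_j=u_iv_{jl}+v_{il}u_j.$$
Substituting and summing over $l$ gives (4). Differentiation under the integrals is valid because $h$ is bounded and the derivatives have $L^1$ norms bounded by a polynomial in $\|Z\|$, uniformly in $\beta$.

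**The off-diagonal sum.** This sum is four times the average, over a uniformly random partition, of the sum over $i\in S_1$, $j\in S_2$. Fix a partition and let $\Pi$ be the transcript from Lemma D.1. The joint law of the data and the output does not depend on the partition.

Condition on $\Theta$ and all the $\varepsilon_i$. Each record is then a function of its own $z_i$. By (3), the sum over $S_1\times S_2$ equals $\|u_{S_2}\|\Gamma^\top A^\top G$. By Lemma D.1, $A$ and $G$ are conditionally independent given $\Pi$, and each has information at most $4n\rho$ with $\Pi$.

Let $\bar A$ and $\bar G$ be their conditional means given $\Pi$. Then $\mathbb E[A^\top G\mid\Pi]=\bar A^\top\bar G$, and
$$\mathbb E\|\bar A^\top\bar G\|\le\min\big\{\sqrt{pq},\ 4\sqrt{pn\rho},\ 8n\rho\big\}. \tag{5}$$
The first bound is Jensen's inequality. The second follows from Jensen's inequality and Lemma D.2(b). The third follows from Cauchy–Schwarz and Lemma D.2(a).

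Since $p\le n$, we have $\mathbb E\|V\|\|u\|\lesssim n$. The off-diagonal contribution to the expectation in (4) is therefore at most
$$C\min\{n\sqrt{pq},\sqrt{pnN},N\}\lesssim\sqrt{\frac{pq}{\nu_p\nu_q}}. \tag{6}$$
The last step uses
$$\frac{\nu_p\nu_q}{pq}\le\frac1{n^2pq}+\frac2{pnN}+\frac1{N^2}.$$

**The diagonal sum.** Given $\Theta$, its terms are independent centered functions of single records, with covariance at most $CqI$. Its contribution is thus $O(\sqrt{npq})$. If $\rho\le1$, Lemma D.1(c) also bounds it by $C\sqrt{qN}$. If $\rho>1$, then $N\ge np$, so that bound is implied by the first. In both cases the contribution is $O(\sqrt{pq/\nu_p})$.

Together with (6), this gives
$$\operatorname{div}_\beta\mathbb E_\beta h\lesssim\frac{s^2}q\sqrt{\frac{pq}{\nu_p\min\{1,\nu_q\}}}.$$
By Lemma D.4(a) and (2),
$$\mathcal R(\mathcal P_G)^2\gtrsim\min\Big\{1,\ \frac{pq\nu_p\min\{1,\nu_q\}}{s^4}\Big\}.$$
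If $\nu_q\le2$, the right side is at least $c\min\{1,\psi_2^2\}$. If $\nu_q>2$, then $q>N$ and $pq\nu_p\ge1$, so it equals one. This proves the claim about $\mathcal P_G$.

#### Step 3: the term $\psi_3$

Since $\psi_3^2\le p\psi_2^2$, we may assume $p\ge3$. Put $K=N\tau^2$ and recall that $F=n\tau^2$. Then
$$\psi_3^2=\frac pK\min\Big\{1,\frac pF+\frac{p^2}K\Big\}. \tag{7}$$

**The family.** For $\Theta\in\mathbb R^{q\times p}$ and $b\in\mathbb R^q$, let each record independently have one of two equally likely types:
$$(x,y)=(2\Theta^\top z+v,\ 0)\qquad\text{or}\qquad(x,y)=(0,\ 2b^\top z+u).$$
Here $v$ and $u$ are standard Gaussian and independent of $z$.

If $b=\Theta\beta$, then $\mathbb E[x\mid z]=\Theta^\top z$ and $\mathbb E[y-\beta^\top x\mid z]=0$. If part 3 of Assumption 1 also holds, then given the type, $\epsilon_1$ and $\epsilon_2$ are centered Gaussian with covariance at most $5I$. Hence the law belongs to $\mathcal P$.

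Condition on the types for the rest of this step, and apply Lemma D.1 to the partition they define. Integrating out the records shows that $\Pi$ has density
$$\ell_1(\Theta)\,\ell_2(b),$$
where we suppress the argument $\Pi$. Both factors are positive and smooth in the parameter. Their product is a probability density for *every* pair $(\Theta,b)$, even when $b$ is outside the range of $\Theta$.

For fixed $(\Theta,b)$, the scores are
$$D_1=\nabla\log\ell_1=2\,\mathbb E[Z_{S_1}^\top V_{S_1}\mid\Pi],\qquad D_2=\nabla\log\ell_2=2\,\mathbb E[Z_{S_2}^\top u_{S_2}\mid\Pi].$$
Condition further on $(V,u)$ and apply Jensen's inequality, (3), and Lemmas D.1(b) and D.2(a). This gives
$$\mathbb E\|D_1\|_F^2\le32n\rho\,\mathbb E\|V\|^2\lesssim N,\qquad\mathbb E\|D_2\|^2\lesssim N. \tag{8}$$
By the factorization, conditioning on $u$ does not change $D_1$. The first bound therefore also holds conditionally on $u$.

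**The prior.** Let $0<\alpha\le1/2$ and $\kappa_0=\sqrt{1-\alpha^2}$. Independently of $\Theta$, draw a uniformly random pair of unit vectors $(\beta,\beta')$ with inner product $\kappa_0$. Set $b=\Theta\beta$. The pair has two descriptions.

- Given $\beta'$, the vector $\beta$ is uniform on a $(p-2)$-dimensional sphere with radius $\alpha$ and center $\kappa_0\beta'$.
- Given $\beta$, we have $\beta'=\kappa_0\beta+\alpha\omega$, where $\omega$ is a uniform unit vector in $\beta^\perp$, independent of $(\Theta,\Pi)$.

Let $\mathcal J=\mathsf I(\beta;\Pi\mid\Theta,\beta')$. We prove
$$\mathcal J\lesssim\alpha^2K+\alpha^2KF/p \tag{9}$$
and
$$\mathcal J\lesssim\alpha^2K+\alpha K/\sqrt p. \tag{10}$$
Take $\alpha=c\min\{1,\psi_3\}$ with $c$ small. Use (9) if $p/F\ge p^2/K$, and (10) otherwise. By (7), we get $\mathcal J\le(p-1)/8$. Lemma D.4(b) and (2) then give $\mathcal R(\mathcal P)\ge\alpha/4$, as required.

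**Proof of (9).** Let $U\in\mathbb R^{p\times(p-1)}$ have orthonormal columns spanning $\beta^\perp$. The tangent space of the small sphere lies in $\beta^\perp$, so Lemma D.3 gives
$$\mathcal J\le\frac{\alpha^2}{2(p-2)}\,\mathbb E\|U^\top\Theta^\top D_2\|^2. \tag{11}$$

Condition on $(\beta,b,u)$. Then $A'=\Theta U/\tau$ is standard Gaussian and independent of the vector $G$ in (3). Records of the second type do not depend on $A'$. By Lemma D.1(a), $A'$ and $G$ are therefore conditionally independent given $\Pi$.

Under this conditioning, Lemma D.3 and (8) give $\mathsf I(A';\Pi)\lesssim K$. Independence and Lemma D.1(b) give
$$\mathsf I(G;\Pi)\le\mathsf I(G;\Pi\mid A')\le4n\rho.$$
Lemma D.2(b) now yields $\mathbb E\|A'^\top\bar G\|^2\lesssim K+pn\rho$, where $\bar G=\mathbb E[G\mid\Pi,\beta,b,u]$.

By conditional independence, $D_2=2\,\mathbb E[\|u_{S_2}\|\bar G\mid\Pi,\Theta,\beta]$. Jensen's inequality gives
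$$\mathbb E\|U^\top\Theta^\top D_2\|^2\lesssim n\tau^2(K+pn\rho)=FK+pK.$$
Substituting into (11) proves (9).

**Proof of (10).** Choose $\delta\in[\alpha,1)$, and put $\kappa=\sqrt{1-\delta^2}$ and $\mu=\kappa/\kappa_0\le1$. With $\zeta\sim\mathcal N(0,\tau^2I_q)$ independent of everything else, define
$$\tilde b=\mu\,\Theta\beta'+\sqrt{1-\mu^2}\,\zeta.$$
Given $(\beta,\beta',\tilde b)$, the law of $b$ is $\mathcal N(\kappa\tilde b,\delta^2\tau^2I)$. This law does not involve $(\beta,\beta')$. Let $\bar\ell_2(\tilde b)$ be the average of $\ell_2$ under it.

The product $\ell_1(\Theta)\bar\ell_2(\tilde b)$ is a probability density for $\Pi$ that depends only on $(\Theta,\beta',\zeta)$. Hence
$$\mathcal J=\mathsf I(\beta;\Pi\mid\Theta,\beta',\zeta)\le\mathbb E\log\frac{\ell_2(b)}{\bar\ell_2(\tilde b)}\le\mathsf I(b;\Pi\mid\tilde b,\beta,\beta'). \tag{12}$$
The first inequality bounds mutual information by the average divergence from a reference law; the factor $\ell_1$ cancels. The second is the Donsker–Varadhan inequality. It applies because the ratio has mean one when $b$ is redrawn from its conditional law independently of $\Pi$.

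Given $(\beta,\beta')$, the vector $\eta=(b-\kappa\tilde b)/(\delta\tau)$ is standard Gaussian. Regressing each row of $\Theta$ on the corresponding entry of $\eta$ gives
$$\Theta=\Theta_0+\frac\tau\delta\,\eta d^\top,\qquad d=\beta-\kappa\mu\beta'=\delta^2\beta-\kappa\mu\alpha\,\omega,$$
where $(\Theta_0,\tilde b)$ is independent of $\eta$. Conditioning also on $\Theta_0$ can therefore only increase the last term of (12). Lemma D.3, applied to $\eta$, gives
$$\mathcal J\le\frac12\,\mathbb E\Big\|\frac\tau\delta D_1d+\delta\tau D_2\Big\|^2.$$

The matrix $D_1$ is a function of $(\Theta,\Pi)$, and $\omega$ is independent of these given $\beta$. Averaging over $\omega$ shows that
$$\mathbb E\|D_1d\|^2\le\Big(\delta^4+\frac{\alpha^2}{p-1}\Big)\mathbb E\|D_1\|_F^2.$$
By (8),
$$\mathcal J\lesssim K\Big(\delta^2+\frac{\alpha^2}{p\delta^2}\Big).$$
The choice $\delta^2=\max\{\alpha^2,\alpha/\sqrt p\}$ proves (10) and completes the proof of Theorem 3.1. ∎

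## C Proof of Proposition 3.2

We may assume $n\ge2$. Take disjoint sets $S_1,S_2$ of size $m=\lfloor n/2\rfloor$ and define
$$H_{ij}=x_i\,z_i^\top z_j\,y_j\quad(i\in S_1,\ j\in S_2),\qquad U_y=\frac1{m^2}\sum_{i,j}H_{ij}.$$
Define $U_x$ in the same way with $x_j$ in place of $y_j$. Their means are $\beta\|\Theta\|^2$ and $\|\Theta\|^2\ge s^2/4$. Each is the inner product of two independent averages with covariance at most $CI/n$ and mean of norm $O(s)$. So each has variance $O(s^2/n+q/n^2)$. We describe the privatization of $U_y$; that of $U_x$ is identical.

Call a dataset *good* if $\|H\|$ and the absolute values of all row and column sums of $H$ are at most $\Lambda=CL^{3/2}(n+\sqrt{nq})$. We use standard sub-Gaussian tail and net bounds (Vershynin, 2018, Chapters 2 and 4), conditioning on one group where needed. With probability $1-O(1/n)$,
$$\max_i(|x_i|+|y_i|)\lesssim\sqrt L,\qquad\|Z\|\lesssim\sqrt n+\sqrt q,\qquad\|Z_{S_1}Z_{S_2}^\top\|\lesssim\sqrt n\,\|Z_{S_2}\|,$$
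$$\max_{i\in S_1}|z_i^\top Z_{S_2}^\top y_{S_2}|\lesssim\sqrt L\,\|Z_{S_2}\|\,\|y_{S_2}\|,$$
and the analogous bound holds for columns. On this event the data are good.

Suppose two good datasets differ in $k$ records. In either one, the entries in the affected rows and columns sum to at most $2k\Lambda$ in absolute value. Indeed, the row and column sums contribute at most $k\Lambda$, and their overlap contributes at most $k\|H\|$. Thus $U_y$ is $\Delta$-Lipschitz on good datasets in the Hamming distance $d_H$, with $\Delta=4\Lambda/m^2$. The extension
$$w\mapsto\inf_{w'\text{ good}}\{U_y(w')+\Delta\,d_H(w,w')\}$$
has sensitivity $\Delta$ everywhere and agrees with $U_y$ on good datasets. It is semialgebraic, hence measurable.

Add $\mathcal N(0,\Delta^2/\rho)$ to both extended statistics and output their ratio, clipped to $[-1,1]$. This is $\rho$-zCDP. If the noisy statistics deviate from $\mathbb EU_x$ and $\mathbb EU_y$ by $\delta_x$ and $\delta_y$, the error is at most $4(|\delta_x|+|\delta_y|)/\|\Theta\|^2$. It is also at most $2$, so datasets that are not good contribute $O(1/n)$. The expected error is therefore at most
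$$\frac C{s^2}\Big(\frac s{\sqrt n}+\frac{\sqrt q}n+\frac\Delta{\sqrt\rho}\Big),$$
which proves the first claim.

For polynomial time, replace the extension by clipping each $H_{ij}$ at $CL^2\sqrt q$. With probability $1-O(1/n)$ no entry changes. The sensitivity is $O(L^2\sqrt q/n)$, and the same calculation applies. ∎

## D Supporting Lemmas

**Lemma D.1** (Splitting). *Fix an algorithm in $\mathrm{GP}(\rho)$ and a partition $S_1,S_2$ of the indices. The output can be realized as a function of a transcript $\Pi$ with the following properties.*

*(a) Given the data, $\Pi$ has a density of the form $g_1(w_{S_1},\Pi)\,g_2(w_{S_2},\Pi)$, with positive bounded factors.*

*(b) If the records are independent, with arbitrary laws, then $\mathsf I(w_1,\dots,w_n;\Pi)\le4n\rho$.*

*(c) Suppose the records are independent and $a(w_i)$ is centered with covariance at most $\sigma^2I$. If $\|h(\Pi)\|\le1$, then $|\mathbb E\langle h(\Pi),a(w_i)\rangle|\le\sigma\sqrt{e^{4\rho}-1}$.*

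**Lemma D.2** (Gaussian inner products). *Let $A\in\mathbb R^{q\times k}$ be standard Gaussian, and let bars denote conditional means given a random element $\Pi$.*

*(a) $\mathbb E\|\bar A\|_F^2\le2\,\mathsf I(A;\Pi)$.*

*(b) Let $G\in\mathbb R^q$ be standard Gaussian. Suppose $A$ and $G$ are independent, and also conditionally independent given $\Pi$. Then*
$$\mathbb E\|A^\top\bar G\|^2\le2\,\mathsf I(A;\Pi)+2k\,\mathsf I(G;\Pi).$$

**Lemma D.3** (Information and scores). *Let $\Pi$ have a positive density $\ell(\vartheta,\cdot)$ that is smooth in $\vartheta$. If $\vartheta$ is standard Gaussian, then*
$$\mathsf I(\vartheta;\Pi)\le\tfrac12\,\mathbb E\|\nabla_\vartheta\log\ell\|^2.$$
*If $\vartheta$ is uniform on a $k$-dimensional sphere of radius $\alpha$, with $k\ge1$, the same holds with the tangential gradient and with $\alpha^2/(2k)$ in place of $1/2$.*

**Lemma D.4** (Risk bounds). *Let $\hat\beta$ be an estimator with values in $\mathbb R^p$.*

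*(a) Suppose that for every function $h$ of $\hat\beta$ with $\|h\|\le1$, the map $\beta\mapsto\mathbb E_\beta h$ is $C^1$ on the unit ball with divergence at most $M$. Put $\alpha=\min\{1,p/(3M)\}$. Then $\mathbb E_\beta\min\{\|\hat\beta-\beta\|,2\alpha\}\ge\alpha/2$ for some $\beta$ in that ball.*

*(b) Suppose that, given $W$, the vector $\beta$ is uniform on a $k$-dimensional sphere of radius $\alpha$. Then*
$$\mathbb E\min\{\|\hat\beta-\beta\|,2\alpha\}\ge\alpha\Big(1-\sqrt{2\,\mathsf I(\beta;\hat\beta\mid W)/(k+1)}\Big).$$

**Lemma D.5** (Noisy means). *Let $n\ge2T$ and $\phi(w)\in\mathbb R^k$ with $k\le n^2$. Suppose $\|\phi(w)\|$ has sub-exponential norm $O(\lambda)$. For $c_1$ large enough and every unit vector $a$,*
$$\mathbb E\langle a,\mathrm{MEAN}(\phi,\lambda)-\mathbb E\phi\rangle^2\lesssim L^4\Big(\frac{\mathbb E\langle a,\phi\rangle^2}n+\frac{\lambda^2\nu_k}k\Big).$$

## E Proof of Supporting Lemmas

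### E.1 Proof of Lemma D.1

Write $\xi_t=\xi_t^1+\xi_t^2$ with independent $\mathcal N(0,I/2)$ summands. Let $\Pi$ consist of the seed and all the sums
$$R_t^j=\sum_{i\in S_j}\chi_{ti}f_{ti}(w_i)+\xi_t^j,\qquad j=1,2.$$
The algorithm is run on $R_t=R_t^1+R_t^2$. Given the data and the past, the two sums are independent. The density of $R_t^j$ is a Gaussian mixture that depends on the data only through $w_{S_j}$. Multiplying over $t$ proves (a).

Let $P_w$ be the law of $\Pi$ on the dataset $w$. For $i\in S_j$, let $P_{-i}$ be its law when term $i$ is omitted from every sum. This law does not depend on $w_i$. We claim that
$$\int\Big(\frac{dP_w}{dP_{-i}}\Big)^2dP_{-i}\le e^{4\rho}. \tag{13}$$

Append the sampling indicators of all other records to the transcript. This can only increase the left side. With $f_t=f_{ti}(w_i)$, the likelihood ratio under $P_{-i}$ becomes
$$\prod_t\Big(1-r_{ti}+r_{ti}\exp\big(2\langle f_t,\xi_t^j\rangle-\|f_t\|^2\big)\Big).$$
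Given the past, the factor with index $t$ has second moment
$$1+r_{ti}^2\big(e^{2\|f_t\|^2}-1\big)\le\exp\big(7r_{ti}^2\|f_t\|^2\big).$$
The inequality holds because either $r_{ti}=1$ or $\|f_t\|\le1$. The squared partial products, divided by the products of these bounds, form a supermartingale. Condition (1) now gives (13).

By Jensen's inequality, (13) implies $\mathrm{KL}(P_w\|P_{-i})\le4\rho$. For independent records, the chain rule gives
$$\mathsf I(w;\Pi)\le\sum_i\mathsf I(w_i;\Pi\mid w_{-i})\le\sum_i\mathbb E\,\mathrm{KL}(P_w\|P_{-i})\le4n\rho,$$
which is (b).

Under $P_{-i}$, the transcript is independent of $w_i$. So $\langle h,a(w_i)\rangle$ has mean zero and variance at most $\sigma^2$ there. Its true mean equals its covariance with $dP_w/dP_{-i}$ under that law. Cauchy–Schwarz and (13) prove (c). ∎

### E.2 Proof of Lemma D.2

We may assume that the mutual informations are finite. The Gaussian law maximizes entropy for a given covariance. Hence a standard Gaussian vector $X$ satisfies
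$$-\mathbb E\log\det\operatorname{Cov}(X\mid\Pi)\le2\,\mathsf I(X;\Pi). \tag{14}$$
Also $\mathbb E\|\bar X\|^2=\mathbb E\operatorname{tr}(I-\operatorname{Cov}(X\mid\Pi))$. Applying $1-t\le-\log t$ to the eigenvalues proves (a).

For (b), let $A_l$ be column $l$ of $A$. Put $M_l=\mathbb E[A_lA_l^\top\mid\Pi]$ and $\Sigma=\operatorname{Cov}(G\mid\Pi)$. Using independence for the first equality and conditional independence for the second,
$$q=\mathbb E\langle A_l,G\rangle^2=\mathbb E\operatorname{tr}(M_l\Sigma)+\mathbb E\langle A_l,\bar G\rangle^2.$$
The eigenvalues of $M_l\Sigma$ are positive, so
$$q-\operatorname{tr}(M_l\Sigma)\le-\log\det M_l-\log\det\Sigma.$$
Since $M_l\succeq\operatorname{Cov}(A_l\mid\Pi)$, inequality (14) gives
$$\mathbb E\langle A_l,\bar G\rangle^2\le2\,\mathsf I(A_l;\Pi)+2\,\mathsf I(G;\Pi).$$
Sum over $l$. The columns are independent, so $\sum_l\mathsf I(A_l;\Pi)\le\mathsf I(A;\Pi)$. ∎

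### E.3 Proof of Lemma D.3

The logarithmic Sobolev inequality $\operatorname{Ent}(f)\le c_*\,\mathbb E[\|\nabla f\|^2/f]$ holds with $c_*=1/2$ for the standard Gaussian law (Gross, 1975). It holds with $c_*=\alpha^2/(2k)$ on the sphere (Mueller and Weissler, 1982). Apply it to $f=\ell(\cdot,\pi)$ and integrate over $\pi$. The left side becomes $\mathsf I(\vartheta;\Pi)$. ∎

### E.4 Proof of Lemma D.4

In each part, let $h$ be the projection of $\hat\beta$ onto a ball of radius $\alpha$. Its center $o$ is the origin in (a) and the center of the sphere in (b). For $\beta$ on the boundary, put $v=(\beta-o)/\alpha$. Then
$$\min\{\|\hat\beta-\beta\|,2\alpha\}\ge\|h-\beta\|\ge\alpha-\langle h-o,v\rangle. \tag{15}$$

If (a) fails, then $\langle\mathbb E_\beta h,v\rangle\ge\alpha/2$ on the whole boundary. By the divergence theorem, the average of $\operatorname{div}\mathbb E_\beta h$ over the ball is at least $p/2$. By hypothesis it is at most $\alpha M\le p/3$, a contradiction.

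For (b), a uniform unit vector $v$ in a space of dimension $k+1$ satisfies $\mathbb Ee^{t\langle a,v\rangle}\le e^{t^2/(2k+2)}$ whenever $\|a\|\le1$. The Donsker–Varadhan inequality, applied conditionally on $W$, gives for $t>0$
$$\frac t\alpha\,\mathbb E\langle h-o,v\rangle\le\mathsf I(\beta;\hat\beta\mid W)+\frac{t^2}{2(k+1)}.$$
Optimize over $t$ and apply (15). ∎

### E.5 Proof of Lemma D.5

The error is the sum of a sampling term, a noise term and a clipping term. Since $m\gtrsim n/L$, the first has mean square $O(L\,\mathbb E\langle a,\phi\rangle^2/n)$. The second has variance $2\gamma^2/(\rho m^2)\lesssim L^4\lambda^2/N$.

By Jensen's inequality, the third has mean square at most $\mathbb E[\|\phi\|^2\mathbf 1\{\|\phi\|>\gamma\}]$. For large $c_1$, the sub-exponential tail bounds this by $C\lambda^2n^{-3}\le C\lambda^2/(kn)$. Adding the three bounds proves the lemma. ∎
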